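# Counting the Extreme Points of the k-Median Relaxation for Fixed k: A Transition Between k = 7 and k = 8

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Exact methods for the $k$-median problem rely heavily on its strong linear programming relaxation, and the fractional extreme points of that relaxation have long been studied. In this paper we ask how many extreme points there are and what a typical one looks like.

Let $I=\{1,\dots,n\}$, and let $c_{ij}$ be the cost of serving point $i$ from site $j$. The variable $y_j$ records whether site $j$ is a median, and $x_{ij}$ records whether $i$ is assigned to $j$.

**Integer Program Formulation:** minimize $\sum_{i,j}c_{ij}x_{ij}$ over the integer solutions of

$$\sum_{j}x_{ij}=1\quad(i\in I),\qquad \sum_j y_j=k,\qquad 0\le x_{ij}\le y_j\le 1\quad(i,j\in I).\tag{1}$$

Let $P_{n,k}$ be the polytope defined by (1), and let $V_{n,k}$ be its number of extreme points. The *fractional mass* of $(x,y)$ is the sum of those $y_j$ that lie strictly between 0 and 1.

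Ahn [1] showed that a fractional extreme point has fractional mass at least 2. Cornuéjols, Fisher and Nemhauser [5] characterized the extreme points of the related plant location relaxation, and Baïou and Barahona [2] described those of the median relaxation on a special class of graphs. Lee [9] studied volumes of plant location relaxations. For the complexity of counting extreme points, see Guo and Jerrum [8]. The closest enumeration we know is that of minimal balanced collections by Bludov and Zuev [3]. It concerns 0/1 systems with a positive solution, but has no constraint on the sum of the solution. We know of no earlier asymptotic formula for $V_{n,k}$ for any $k\ge2$.

We prove that for fixed $k$ and $n\to\infty$,

$$
V_{n,k}\sim
\begin{cases}
\dfrac{2\,n^{(5k-7)/2}}{\pi^{k-1}(k-1)!\,(k-2)!}\;2^{(n-1)(n-k+2)}, & 2\le k\le 7,\\[3ex]
\dfrac{2\,n^{k+5/2}}{\pi\,(k+1)!}\;(k+1)^n\,2^{(n-1)(n-k-1)}, & k\ge 8.
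\end{cases}\tag{2}
$$

For example, $V_{n,2}\sim(2/\pi)\,n^{3/2}\,2^{n(n-1)}$. The two formulas reflect two different structures.

- For $2\le k\le7$, almost every extreme point attains Ahn's bound. It opens $k-2$ sites fully and spreads a mass of exactly 2 over all the others.
- For fixed $k\ge8$, almost every extreme point has no integral $y_j$ at all. It has $k+1$ sites with $y_j$ close to $(k-2)/(k-1)$, and all its other $y_j$ are small.

Here "almost every" refers to the uniform distribution on extreme points. No cost function is involved.

The threshold has a simple source. In the first structure, a row of $x$ chooses a subset of the $n-k+2$ small sites, in about $8\cdot2^{n-k-1}$ ways. In the second, it chooses one large site and a subset of the small sites, in about $(k+1)2^{n-k-1}$ ways. The main work is to show that no other structure competes.

## II. Polyhedral Analysis

We write $y(B)=\sum_{j\in B}y_j$. The all-ones vector is $\mathbf 1$, the Euclidean norm is $\|\cdot\|$, and $\Pi_W$ is the orthogonal projection onto $W$. Positive constants $c,C$ may depend on the parameters that are declared fixed. "With high probability" means with probability tending to 1.

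For $(x,y)\in P_{n,k}$, put $J=\{j:0<y_j<1\}$, $f=|J|$ and $m=y(J)$. The fractional mass $m$ is an integer. Call row $i$ of $x$ *tight* if no $j$ has $0<x_{ij}<y_j$, and *slack* if exactly one $j$ does. Our first lemma is the $k$-median form of the characterization in [5]. The necessity of its first condition is Lemma 1 of [1].

**Lemma 1:**
A point of $P_{n,k}$ with $J\ne\emptyset$ is extreme if and only if every row is tight or slack, and $\mathbb R^J$ is spanned by $\mathbf 1$ and the incidence vectors of the sets $\{j\in J:x_{ij}>0\}$ of the tight rows $i$.

**Proof:**
A point is extreme if and only if no nonzero direction $(x',y')$ preserves all its active constraints. A direction preserves them exactly when $y'$ is supported on $J$ and sums to zero, $x'_{ij}=0$ wherever $x_{ij}=0$, $x'_{ij}=y'_j$ wherever $x_{ij}=y_j$, and every row of $x'$ sums to zero.

A row with two entries strictly between their bounds gives such a direction with $y'=0$. If there is no such row, $y'$ determines $x'$. A slack row then puts no condition on $y'$, while a tight row requires $y'$ to sum to zero on the support of that row. ∎

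Call an $(f-1)\times f$ matrix $A$ with entries 0 and 1 an *$(f,m)$-basis* if the system

$$Ay=\mathbf 1,\qquad \sum_j y_j=m$$

has a unique solution $y^A$, and $y^A\in(0,1)^f$. By Lemma 1, every extreme point with $J\neq\emptyset$ has $f-1$ tight rows that give a basis. There is no basis with $m=1$, since all its rows would equal $\mathbf 1$. Hence $2\le m\le k$, which is Ahn's bound.

Replacing the zeros of $A$ by $-1$ gives a sign matrix $S$. When $\sum_jy_j=m$, the equation $Ay=\mathbf1$ is equivalent to $Sy=(2-m)\mathbf 1$.

To count the choices for the remaining rows, let $\operatorname{cr}(u,\theta)$, for $u\in\mathbb R^l$, be the number of edges of the cube $\{-1,1\}^l$ whose ends lie strictly on opposite sides of the hyperplane $\langle s,u\rangle=\theta$. If $u>0$, the number of edges with exactly one end in $U=\{s:\langle s,u\rangle\ge\theta\}$ is

$$\sum_{s\in U}\sum_j s_j ,\tag{3}$$

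because an edge inside $U$ contributes 0 to this sum and an edge leaving $U$ contributes 1. By the Cauchy–Schwarz inequality, $\operatorname{cr}(u,\theta)\le2^l\sqrt l$.

A slack row whose partly used site is fractional corresponds to a pair $B\subset J$, $j\in J\setminus B$ with $y(B)<1<y(B)+y_j$. There are $\operatorname{cr}(y_J,2-m)$ such pairs. There are only $O(2^f)$ other tight or slack rows.

Let $V(f,m)$ count the extreme points with given $f$ and $m$. They have $k-m$ sites with $y_j=1$ and $z=n-f-k+m$ sites with $y_j=0$. Therefore

$$V(f,m)\le\frac{n!}{f!\,(k-m)!\,z!}\binom n{f-1}\sum_{A}\Big(\operatorname{cr}(y^A,2-m)+C2^f\Big)^{n-f+1},\tag{4}$$

where $A$ ranges over the $(f,m)$-bases. If the term $C2^f$ is deleted, the right side becomes a lower bound. Indeed, it then counts extreme points with exactly $f-1$ tight rows, and none of them twice.

It remains to count bases. We begin with an inequality of Littlewood–Offord type. Its proof uses Milner's theorem [10]: an antichain of subsets of a $b$-set, any two members of which share at least $g$ elements, has at most $\binom b{\lceil(b+g)/2\rceil}$ members. The use of this theorem to bound point probabilities is taken from [6].

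**Lemma 2:**
Let $q\ge1$ be an integer, and let $u_1,\dots,u_b\in(0,1]$ have sum greater than $q$. A uniformly random set $B\subset\{1,\dots,b\}$ satisfies

$$\Pr(u(B)=1)\le\frac{q+1}{2^{q+1}}.$$

Equality requires $b=q+1$ and $u_1=\dots=u_b=1$.

**Proof:**
We use induction on $b$. Call an entry large if it exceeds $1/2$, and small otherwise. Let $p$ be the number of large entries. A set of weight 1 contains at most one of them.

*Case 1: $p\ge q+1$.* Any choice of small entries can be completed to weight 1 in at most $p$ ways. So the probability is at most $p2^{-p}\le(q+1)2^{-q-1}$. Equality requires that $p=q+1$ and that every large entry complete every choice of small entries. Then there are no small entries, and all entries equal 1.

*Case 2: $p\le q$.* Put $r=q-p$. Let $\sigma$ be the total of the small entries, and let $Q(\tau)$ be the probability that a random subset of them has weight $\tau$. Then

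$$\sigma>r+\sum_{u_i>1/2}(1-u_i),\qquad \Pr(u(B)=1)=2^{-p}\Big(Q(1)+\sum_{u_i>1/2}Q(1-u_i)\Big).$$

Strict inequality in the lemma therefore follows from

$$Q(1-u_i)\le2^{-r-1}\ \text{ for large }u_i,\qquad Q(1)<(r+1)2^{-r-1}.\tag{5}$$

For the first bound, put $\tau=1-u_i<1/2$, and suppose that $a$ small entries exceed $\tau$. These must be omitted, so we are done if $a\ge2r+1$. If $a\le2r$, the other small entries total more than $r+\tau-a/2\ge0$, and so $\tau>0$. After division by $\tau$, they lie in $(0,1]$ and total more than $2r-a+1$. By induction,

$$Q(\tau)\le2^{-a}\,\frac{2r-a+2}{2^{2r-a+2}}\le\frac{r+1}{2^{2r+1}}\le2^{-r-1}.$$

For the second bound, note that there are $b'\ge2r+1$ small entries, and that their subsets of weight 1 form an antichain. We have three subcases.

*Case 2-1: $r\le2$.* If $b'\le2$, then $Q(1)\le1/4$. Otherwise Sperner's theorem gives $Q(1)\le3/8$, and $Q(1)\le5/16$ when $r=2$. These bounds suffice.

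*Case 2-2: $3\le r\le5$.* The complements of two sets of weight 1 share weight at least $\sigma-2>r-2$. Hence they share at least $g=2r-3$ elements. Milner's theorem gives $Q(1)\le\gamma(b')$, where $\gamma(b)=2^{-b}\binom b{\lceil(b+g)/2\rceil}$. If $b+g$ is odd, then $\gamma(b)\le\gamma(b-1)$. If $b+g$ is even and $b\geq g$, then

$$\frac{\gamma(b+2)}{\gamma(b)}=\frac{(b+1)(b+2)}{(b+2)^2-g^2}.$$

So $\gamma$ is largest at $b=g^2$. For $g=3,5,7$, the values $\gamma(g^2)$ are below $0.17$, $0.10$, $0.07$. The required bounds are $1/4$, $5/32$, $3/32$.

*Case 2-3: $r\ge6$.* Apply Markov's inequality to $25^{-u(B)}$, where $B$ is a random set of small entries. Since $\xi\mapsto\xi^{2u_j}$ is concave,

$$Q(1)\le25\prod_{u_j\le1/2}\frac{1+5^{-2u_j}}2\le25\,(3/5)^{2\sigma}\le25\,(9/25)^r.$$

At $r=6$ this is less than $0.0545<7/128$. Each further step multiplies it by $9/25$, and multiplies the required bound by more than $1/2$. This proves (5). ∎

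Now suppose that a set $H$ of sites carries weights $v$, and that the remaining mass $\lambda(v)=m-v(H)$ is spread thinly over many other sites. A typical row collects about half of $\lambda(v)$. Its intersection with $H$ must then belong to

$$\mathcal F_\delta(v)=\{B\subset H:\ |v(B)+\lambda(v)/2-1|\le\delta\lambda(v)\}$$

for a small $\delta$. The next lemma bounds the density of this family by

$$\rho_m=\frac{\max(8,\,m+1)}{2^{m+1}}.$$

**Lemma 3:**
Let $m\ge3$ be an integer and let $H$ be a finite set. There is $\delta=\delta(m,|H|)>0$ such that $|\mathcal F_\delta(v)|\le\rho_m2^{|H|}$ for every $v\in[0,1]^H$ with $\lambda(v)>0$. If equality holds, then either

(I) some $m-2$ elements of $H$ belong to no member of $\mathcal F_\delta(v)$, or

(II) some set of $m+1$ elements of $H$ meets every member of $\mathcal F_\delta(v)$ exactly once.

**Proof:**
First take $\delta=0$. Put $w=1-\lambda(v)/2<1$. The members of $\mathcal F_0(v)$ are the sets of weight $w$, and $v(H)=m-2+2w$. We may assume $w\ge0$. Suppose that $a$ entries of $v$ exceed $w$. They belong to no member.

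If $a\ge m-2$, the density of the family is at most $2^{2-m}\le\rho_m$, and (I) holds.

If $a<m-2$, the other entries total at least $m-2-a+2w$. Hence $w>0$, and this total exceeds $(m-a)w$. Divide the positive ones among them by $w$ and apply Lemma 2 with $q=m-a$. The density is at most $(m-a+1)2^{-m-1}\le\rho_m$. Equality forces $a=0$ and exactly $m+1$ positive entries, all equal to $w$. This gives (II).

It now suffices to choose $\delta$ so that, whenever $\lambda(v)>0$, the family $\mathcal F_\delta(v)$ is contained in some $\mathcal F_0(v^*)$ with $v^*\in[0,1]^H$ and $\lambda(v^*)>0$. Let $\mathcal F$ be a nonempty family contained in no such $\mathcal F_0(v^*)$. The function

$$\psi(v)=\max_{B\in\mathcal F}|v(B)+\lambda(v)/2-1|$$

vanishes on $[0,1]^H$ only where $\lambda\le0$. Subdivide $[0,1]^H$ into finitely many polytopes on which $\psi$ is affine. For some $C_{\mathcal F}>0$, the inequality $\lambda\le C_{\mathcal F}\psi$ holds at all their vertices, and hence everywhere. If $\delta<1/C_{\mathcal F}$, it follows that $\mathcal F_\delta(v)\ne\mathcal F$ whenever $\lambda(v)>0$. There are finitely many families $\mathcal F$, so one $\delta$ serves for all. ∎

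We next study random systems. A *random sign matrix* has independent entries, uniform on $\{-1,1\}$. We use three known facts.

**(F1)** Fix $t$. Suppose an $N\times N$ matrix has $t$ prescribed, linearly independent 0/1 columns, and independent uniform signs elsewhere. It is singular with probability at most $(2^{-1/2}+o(1))^N$ (Bourgain, Vu and Wood [4, Corollary 1.2]).

**(F2)** Let $S$ be an $a\times l$ random sign matrix, and let $K\subset\mathbb R^l$ be a fixed subspace of dimension $b$. The probability that $\|Su\|>\tau$ for some unit vector $u\in K$ is at most $9^{a+b}e^{-\tau^2/8}$. This is Hoeffding's inequality summed over $1/4$-nets of the two unit spheres.

**(F3)** If $s$ is a random sign vector and $W$ is a fixed subspace of dimension $q$, then $\Pr(\|\Pi_Ws\|^2<q/2)\le2e^{-cq}$. This follows from the Hanson–Wright inequality [13].

Nguyen and Vu [11] showed that the normal vector of a random hyperplane resembles a Gaussian vector. The next two lemmas adapt their projection method to systems with prescribed columns.

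**Lemma 4:**
Fix $b\ge0$. Let $S$ be an $N\times l$ random sign matrix, and let $E\subset\mathbb R^N$ be a fixed subspace with $N-\dim E\ge l-b$. Put $K=\{u:Su\in E\}$, and let $p_1,\dots,p_l$ be the diagonal entries of $\Pi_K$. For all $j$ and all integers $d\ge1$,

$$\Pr(lp_j>Cd\dim K)\le Ce^{-cd}.$$

**Proof:**
We may take $j=1$. For large $C$, the claim is trivial unless $2b+2\le d<l$. Let $s_1,\dots,s_l$ be the columns of $S$, and condition on $s_{d+1},\dots,s_l$. Choose a subspace $W$ of dimension $\lceil d/2\rceil$ orthogonal to these columns and to $E$. Every $u\in K$ satisfies

$$u_1\Pi_Ws_1=-\sum_{j=2}^du_j\Pi_Ws_j.$$

By (F3) and (F2), outside an event of probability $Ce^{-cd}$ we have $\|\Pi_Ws_1\|^2\ge d/4$, and the matrix with columns $\Pi_Ws_2,\dots,\Pi_Ws_d$ has norm at most $8\sqrt d$. Then $u_1^2\le256\sum_{j=2}^du_j^2$ throughout $K$. Summing over an orthonormal basis of $K$ gives

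$$p_1\le256\,(p_2+\dots+p_d).\tag{6}$$

The $p_j$ are exchangeable and sum to $\dim K$. Given $p_1$ and $\dim K$, Markov's inequality shows that $p_2+\dots+p_d\le2d\dim K/l$ with probability at least $1/2$. Thus $\Pr(lp_1>512\,d\dim K)$ is at most twice the probability that (6) fails. ∎

From now on, $Z$ denotes a standard normal variable.

**Lemma 5:**
Fix $t\ge0$, let $N\to\infty$, and put $l=N+1-t$. If $t\ge1$, let $G$ be any $N\times t$ 0/1 matrix with one 1 in each row and at least $N/(2t)$ ones in each column. If $t=0$, read $G\eta$ as 0. Let $S$ be an $N\times l$ random sign matrix.

With high probability, the solutions of $Su=G\eta$ form a line, spanned by a vector $(u,\eta)$ with $\|u\|=1$ and all $u_j\ne0$. Moreover, the following hold in probability:

(a) $\|u\|_\infty\to0$ and $\|\eta\|\to0$;

(b) $l^{-1}\sum_j\varphi(\sqrt l\,|u_j|)\to\mathbb E\,\varphi(|Z|)$ for every Lipschitz function $\varphi$;

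(c) $\operatorname{cr}(u,\theta)/(2^l\sqrt l)\to1/\pi$, where $\theta$ is any coordinate of $\eta$, or $\theta=0$ if $t=0$.

**Proof:**
By (F1), with high probability all $l$ square matrices obtained from $[S\ G]$ by deleting one column of $S$ are nonsingular. This proves the first assertion. Expectations involving $u$ will be restricted to this event, which is invariant under permutations of the columns $s_1,\dots,s_l$.

(a) Apply Lemma 4 with $E$ the column space of $G$. It gives $\|u\|_\infty^2=O(\log l/l)$ with high probability. It also gives $\mathbb E(l^2u_1^4)=O(1)$.

Suppose $t\ge1$. Put $d=\lfloor\log l\rfloor$, and let $\Pi$ project onto the orthogonal complement of $s_{d+1},\dots,s_l$. Its rank $q$ is at least $d$. Conjugating $\Pi$ by an independent uniform signed permutation does not change its law.

Under this randomization, $G^{T}\Pi G$ has a diagonal mean, with diagonal entries at least $q/(2t)$. Each entry has variance at most $3q$. To see this, use $\sum_{i,i'}\Pi_{ii'}^2=q$: the off-diagonal terms carry random signs and contribute at most $2q$, and the diagonal terms are sampled without replacement and contribute at most $q$. By Chebyshev's inequality, with high probability the least eigenvalue of $G^T\Pi G$ is at least $q/(4t)$.

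By Markov's inequality, $\sum_{j\le d}\|\Pi s_j\|^2\le qd^2$ with high probability. Hence

$$\frac q{4t}\|\eta\|^2\le\|\Pi G\eta\|^2=\Big\|\sum_{j\le d}u_j\Pi s_j\Big\|^2\le qd^3\|u\|_\infty^2,$$

and $\|\eta\|\to0$.

(b) Now fix $d\ge2$. Let $W_0$ be the orthogonal complement of $s_{d+1},\dots,s_l$, and let $W$ be the part of $W_0$ orthogonal to the columns of $G$. With high probability, their dimensions are $t+d-1$ and $d-1$. Apply Lemma 4 to the transpose of $[s_{d+1}\cdots s_l]$, with $E=\{0\}$. It shows that the largest diagonal entry of $\Pi_{W_0}$, and hence of $\Pi_W$, tends to zero in probability.

Write $\Pi_Ws_1,\dots,\Pi_Ws_d$ in an orthonormal basis of $W$. By Lindeberg's theorem, the resulting $(d-1)\times d$ matrix converges in law to a standard Gaussian matrix. The nonzero vector $(u_1,\dots,u_d)$ lies in its kernel. So the direction of this vector, up to sign, converges in law to the uniform direction.

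Put $a_j=\sqrt l\,|u_j|$ and $\sigma^2=d^{-1}\sum_{j\le d}a_j^2$. By exchangeability and the fourth moment bound, the averages of $a_j^2$ and of $\varphi(a_j)$ over $j\le d$ differ from the averages over all $j$ by errors of mean square $O(1/d)$. In particular, $\mathbb E(\sigma^2-1)^2=O(1/d)$. Replacing $a_j$ by $a_j/\sigma$ changes the average of $\varphi(a_j)$ over $j\le d$ by $O(|\sigma-1|)$. Finally, $(a_j/\sigma)_{j\le d}$ converges in law to $d$ independent copies of $|Z|$, divided by their root mean square. Letting first $N$ and then $d$ tend to infinity proves (b).

(c) Append a random row $s$ to $S$. If $\theta=\eta_h$, append the $h$-th unit row to $G$. When $\langle s,u\rangle=\theta$, the enlarged square matrix $[S\ G]$ is singular. By (F1) and Markov's inequality, with high probability at most $2^l/l$ points of the cube lie on this hyperplane. At most $2^l$ edges meet those points.

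Replacing each $u_j$ by $|u_j|$ changes neither this count nor $\operatorname{cr}(u,\theta)$. By (3),

$$\frac{\operatorname{cr}(u,\theta)}{2^l\sqrt l}=\mathbb E_s\big(X\,1_{\{Y\ge\theta\}}\big)+o(1),\qquad X=\frac1{\sqrt l}\sum_js_j,\quad Y=\sum_j|u_j|s_j.$$

By (a) and (b), $\theta\to0$, and $(X,Y)$ tends in law to a pair of jointly normal standard variables with correlation $\lim\|u\|_1/\sqrt l=\sqrt{2/\pi}$. Since $\mathbb EX^2=1$, the expectation converges as well. Its limit is $\sqrt{2/\pi}\;\mathbb E\max(Z,0)=1/\pi$. ∎

For $m\ge3$, say that an $(f,m)$-basis has *type I* if it has $m-2$ zero columns. Say that it has *type II* if some $m+1$ of its columns sum to $\mathbf 1$.

We obtain positive solutions by changing the signs of columns. This device goes back to Wendel [14], and a form of it is used in [3].

**Proposition 6:**
Let $f\to\infty$. In each part, the statements about $y^A$ hold in probability for a uniformly chosen basis of the stated kind.

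(i) The number of $(f,2)$-bases is $(1+o(1))\,2^{(f-1)^2}$. For these bases, $\max_jy^A_j\to0$ and $\operatorname{cr}(y^A,0)\sim2^f\sqrt f/\pi$.

(ii) For fixed $m\ge3$, the number of $(f,m)$-bases of type II is

$$(1+o(1))\binom f{m+1}(m+1)^{f-1}\,2^{(f-m-1)(f-2)+1}.$$

For these bases, $m+1$ coordinates of $y^A$ tend to $(m-2)/(m-1)$, and the others tend uniformly to 0. If $m\ge4$, then

$$\operatorname{cr}(y^A,2-m)\sim(m+1)\,2^{f-m-1}\sqrt f/\pi.$$

**Proof:**
Changing the signs of columns divides the sign matrices with $l$ columns into orbits of size $2^l$. Changing column $j$ negates $u_j$ in every solution of $Su=G\eta$. Thus at most two matrices in an orbit have a one-dimensional solution space containing a vector with $u>0$. By Lemma 5, almost every orbit has exactly two. The quantities in Lemma 5 are constant on orbits, so its conclusions also hold for these matrices.

(i) The system is $Sy=0$, $\sum_jy_j=2$. Use Lemma 5 with $t=0$ and $l=f$. When $u>0$, the solution is $y=2u/\|u\|_1$, whose coordinates tend uniformly to zero. So the number of bases is $(1+o(1))\,2^{1-f}2^{f(f-1)}$. The last assertion is Lemma 5(c).

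(ii) Choose the set $H$ of $m+1$ columns and the submatrix $G$ of $A$ on them. There are $\binom f{m+1}(m+1)^{f-1}$ choices, and almost all satisfy the hypothesis of Lemma 5 with $t=m+1$. Let $L$ be the set of the other $l=f-m-1$ columns, and let $S_L$ be their sign matrix. Under the substitution $\eta_h=2-2y_h-y(L)$ for $h\in H$, the system becomes

$$S_Ly_L=G\eta,\qquad(m-1)\,y(L)+\sum_{h\in H}\eta_h=2.$$

Hence at most $2^{1-l}2^{l(f-1)}$ matrices $S_L$ give a basis.

Conversely, take the vector of Lemma 5 with $u>0$, and scale it to satisfy the second equation. By (a) and (b), we obtain

$$y(L)\to\frac2{m-1},\qquad \max_{j\in L}y_j\to0,\qquad y_h\to\frac{m-2}{m-1}\quad(h\in H).$$

So $A$ is a basis with high probability. Since $y$ then determines $H$, these bases are not counted twice. This proves the formula.

Now let $m\ge4$, and consider the pairs $(B,j)$ with $y(B)<1<y(B)+y_j$. Those with $j\in H$ number $O(2^f)$. If $j\in L$, then $B$ contains exactly one $h\in H$, because $y(L)<1$ and two sites of $H$ weigh more than 1. For each $h$ there are $\operatorname{cr}(y_L,\eta_h)$ such pairs, and Lemma 5(c) applies. ∎

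We now show that all other bases are rare. As is usual for random matrices (see [12]), we separate the large coordinates of the solution from the small ones.

**Proposition 7:**
Fix $m\ge3$. The number of $(f,m)$-bases of type I is at most $8f\,2^{f(f-2)}\rho_3^f$ if $m=3$, and is zero if $m\ge4$. For large $f$, the number of bases of neither type is at most

$$\exp(-cf^{1/6})\,2^{f(f-2)}\rho_m^f.$$

**Proof:**
A basis has rank $f-1$, so it has at most one zero column. If $m=3$, delete that column, and let $S'$ be the sign matrix of what remains. The columns of $S'$, together with $\mathbf 1$, span $\mathbb R^{f-1}$. So $\{u:S'u\in\mathbb R\mathbf 1\}$ is a line, and it contains a positive vector. This happens for at most two matrices in each orbit. There are therefore at most $f\,2^{(f-1)^2}2^{2-f}$ bases of type I, as claimed.

For the last assertion, write $\rho=\rho_m$. Let $A$ be a uniformly random $(f-1)\times f$ 0/1 matrix, with sign matrix $S$. We must show that $A$ is a basis of neither type with probability at most

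$$\exp(-cf^{1/6})\,(\rho/2)^f.\tag{7}$$

By (F2), there is a constant $M$ with $\Pr(\|S\|>M\sqrt f)\le(\rho/4)^f$. So we need only consider bases with $\|S\|\le M\sqrt f$. Fix an integer $R$ with $2R^{-1/4}\le\rho/4$, and put $T=\lceil f^{1/3}\rceil$.

For a basis with solution $y$, let $H$ index the $R$ largest coordinates, and let $H'\supset H$ index the $R+T$ largest. Put $\mu=\min_{j\in H}y_j$. Let $y''$ be $y$ with its coordinates in $H'$ set to zero. We have two cases.

*Case 1: $\mu>2M\|y''\|$.*

Since $\|Sy''\|^2\le M^2f\|y''\|^2$, fewer than $f/4$ coordinates of $Sy''$ have absolute value at least $\mu$. Hence at least $f/2$ rows of $S$, restricted to $H'$, lie in

$$\Sigma=\{s\in\{-1,1\}^{H'}:\ |\langle s,y_{H'}\rangle-(2-m)|<\mu\}.$$

Erdős [7] proved that a random signed sum with $R$ coefficients of size at least $\mu$ lies in a given open interval of length $2\mu$ with probability at most $2^{-R}\binom R{\lfloor R/2\rfloor}$. So $\Sigma$ has density at most $R^{-1/2}$.

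Half-spaces cut $2^{O(q^2)}$ different subsets from the cube $\{-1,1\}^q$, by the usual count of the regions of a hyperplane arrangement. The set $\Sigma$ is an intersection of two such subsets. Thus there are only $f^{R+T}2^{O(T^2)}=2^{o(f)}$ possible pairs $(H',\Sigma)$. A union bound shows that Case 1 has probability at most

$$2^{o(f)}\,2^f\,R^{-f/4}\le2^{o(f)}(\rho/4)^f.$$

*Case 2: $\mu\le2M\|y''\|$.*

Let $L$ be the complement of $H$, and put $\lambda=y(L)>0$. Each coordinate of $y''$ is at most $\lambda/T$, so $\|y''\|^2\le\lambda^2/T$. Consequently,

$$\|y_L\|^2\le\mu\lambda\le2Mf^{-1/6}\lambda^2.$$

Take $\delta=\delta(m,R)$ from Lemma 3, and put $\mathcal F=\mathcal F_\delta(y_H)$. Its density $\alpha=|\mathcal F|2^{-R}$ is at most $\rho$. Let $B_i\subset H$ be the support of row $i$ of $A$ in $H$, and let $X=\{i:B_i\notin\mathcal F\}$. The equation of row $i$ reads

$$y(B_i)+\lambda/2-1=-\tfrac12(S_Ly_L)_i.$$

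Thus, with $c_1=2\delta/\sqrt{2M}$,

$$|(S_Ly_L)_i|>2\delta\lambda\ge c_1f^{1/12}\|y_L\|\qquad(i\in X).\tag{8}$$

We take a union bound over $H$, $\mathcal F$ and $X$. Fix them, and put $g=|X|$. The probability that $B_i\in\mathcal F$ for all $i\notin X$ is $\alpha^{f-1-g}$. Condition on the columns of $S$ in $H$, and let $E$ be the span of these columns and $\mathbf 1$. Define

$$K=\{u\in\mathbb R^L:S_Lu\in E\},\qquad K'=\{u\in\mathbb R^L:S_Lu\in E+\mathbb R^X\}.$$

If $A$ is a basis, then $E$ and the columns of $S_L$ span $\mathbb R^{f-1}$. Hence

$$\dim K=(f-R)-(f-1-\dim E)\le2.$$

Also, $K$ contains the positive vector $y_L$.

Let $\Omega$ be the event that $\dim K\le2$ and, if $g\ge1$, that some unit vector $u\in K'$ has $\|(S_Lu)_X\|>c_1f^{1/12}\sqrt g$. By (8), every basis under consideration satisfies $\Omega$. The space $K'$ depends only on the rows of $S_L$ outside $X$, and on $\Omega$ its dimension is at most $g+2$. Conditioning on those rows and applying (F2), we get

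$$\Pr(\Omega)\le81^{g+1}\exp(-c_1^2f^{1/6}g/8).$$

The event $\Omega$ is invariant under sign changes of the columns of $S_L$. A subspace of $\mathbb R^L$ of dimension at most 2 meets at most $2f$ open orthants. So, in each orbit within $\Omega$, the proportion of matrices for which $K$ contains a positive vector is at most $2f\,2^{R-f}$.

There are at most $f^R$ choices of $H$, boundedly many choices of $\mathcal F$, and at most $f^g$ choices of $X$ of size $g$. The terms with $g\ge1$ therefore contribute at most

$$O(f^{R+1})\,(\rho/2)^f\sum_{g\ge1}\Big(\frac{81f}\rho\exp(-c_1^2f^{1/6}/8)\Big)^g.$$

If $g=0$ and $\alpha=\rho$, then $A$ has type I or type II by Lemma 3. If $g=0$ and $\alpha<\rho$, then $\alpha\le\rho'$ for a constant $\rho'<\rho$, since $\alpha$ is a multiple of $2^{-R}$. These terms contribute $O(f^{R+1})(\rho'/2)^f$. Adding the estimates proves (7). ∎

We can now count the extreme points.

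**Theorem 8:**
For every fixed $k\ge2$, formula (2) holds as $n\to\infty$.

**Proof:**
There are $\binom nk k^n$ extreme points with $y$ integral, which is negligible. Write the number of $(f,m)$-bases as $\beta(f,m)\,2^{f(f-2)}\rho_m^f$. Propositions 6 and 7 give the bounds on $\beta$ in Table 1. In particular, $\beta(f,m)=O(n^{k+1})$ for all $f\le n$ and $2\le m\le k$.

By (4) and the bound $\operatorname{cr}\le2^f\sqrt f$,

$$V(f,m)\le\beta(f,m)\,n^{-1}(Cn^{5/2})^{n-f+1}(2^{n-1}\rho_m)^f.$$

Substituting $f=n-k+m-z$ gives

$$\frac{V(f,m)}{2^{(n-1)(n-k-1)}}\le C\beta(f,m)\,n^{(5k-5m+3)/2}\,\max(8,m+1)^n\,\big(Cn^{5/2}2^{-n}\big)^z.\tag{9}$$

The terms with $z\ge1$ together form an exponentially small fraction of the right side of (2). The terms with $z=0$ are bounded in the last column of Table 1.

**Table 1: Contributions by fractional mass**

| $m$ | $\beta(f,m)$ | Right side of (9) for $z=0$ |
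|---|---|---|
| $2$ | $O(1)$ | $O(n^{(5k-7)/2}\,8^n)$ |
| $3$ | $O(f)$ | $O(n^{(5k-10)/2}\,8^n)$ |
| $4,5,6$ | $O(\exp(-cf^{1/6}))$ | $o(8^n)$ |
| $m\ge7$ | $O(f^{m+1})$ | $O(n^{(5k-3m+5)/2}\,(m+1)^n)$ |

Two of these terms can be evaluated asymptotically from (4), its companion lower bound, and Proposition 6. In both, the exponent $n-f+1$ is fixed, and $\operatorname{cr}$ never exceeds a constant times its typical value. So the $o(1)$ proportion of atypical bases does not affect the sum. We obtain

$$V(n-k+2,\,2)\sim\binom n{k-2}\binom n{k-1}2^{(n-k+1)^2}\Big(\frac{2^{n-k+2}\sqrt n}\pi\Big)^{k-1},\tag{10}$$

and, for $k\ge4$,

$$V(n,k)\sim n\binom n{k+1}(k+1)^{n-1}2^{(n-k-1)(n-2)+1}\cdot\frac{(k+1)2^{n-k-1}\sqrt n}\pi.\tag{11}$$

These simplify to the first and second expressions in (2), respectively.

*Case 1: $k\le7$.* The term (10) has the order shown in the first row of Table 1, and all other terms are smaller. In particular, when $k=7$, the masses $m=2$ and $m=7$ share the factor $8^n$, but their polynomial factors are $n^{14}$ and $n^{19/2}$.

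*Case 2: $k\ge8$.* Every $m<k$ has $\max(8,m+1)\le k$. So (11) exceeds all other terms by an exponential factor. ∎

**Corollary 9:**
Fix $k\ge2$, choose an extreme point of $P_{n,k}$ uniformly at random, and let $n\to\infty$.

(i) If $k\le7$, then with high probability the fractional mass is exactly 2. More precisely, $k-2$ sites have $y_j=1$, all other sites have $0<y_j=o(1)$, and exactly $k-1$ rows are slack.

(ii) If $k\ge8$, then with high probability every $y_j$ is fractional. More precisely, $k+1$ sites have $y_j=(k-2)/(k-1)+o(1)$, all other sites have $0<y_j=o(1)$, and exactly one row is slack.

In both cases, the empirical distribution of $ny_j$ over the small sites converges weakly, in probability, to the law of $\lambda\sqrt{\pi/2}\,|Z|$. Here $\lambda=2$ in (i), and $\lambda=2/(k-1)$ in (ii).

**Proof:**
By the proof of Theorem 8, almost all extreme points are counted by the lower bound for (10) when $k\le7$, and by the lower bound for (11) when $k\ge8$. These points have exactly $n-f+1$ slack rows, and almost all of them come from bases satisfying the conclusions of Proposition 6. Their small coordinates are $y_j=(\lambda+o(1))\,|u_j|/\|u\|_1$, with $u$ as in Lemma 5. The last assertion now follows from Lemma 5(b). ∎
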